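\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\smv}{\mathrm{SMV}}
\newcommand{\wsmv}{\mathrm{WSMV}}
\newcommand{\rsmv}{\mathrm{RSMV}}
\newcommand{\wrsmv}{\mathrm{WRSMV}}
\newcommand{\surl}{\mathrm{SURL}}
\newcommand{\wurl}{\mathrm{WURL}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Optimistically Universal Reinforcement Learning}
\author{Claude}
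\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning under provably minimal assumptions. The state space is any separable metric space and the action set is finite. Transitions and bounded rewards are merely measurable, and the initial states of the episodes follow an arbitrary stochastic process. We characterize the dynamics under which some learner attains the optimal long-run reward for every reward mechanism: each fixed sequence of actions must visit a sublinear number of cells of each countable measurable partition. We then construct a single learning rule, which knows neither the process nor the transitions, that succeeds under all these dynamics, in the strong and in the weak sense. The corresponding theorems for online classification \cite{blanchard22} and finite-armed contextual bandits \cite{bhj-bandits} concern episodes of length one. Our main step shows that whenever universal online learning is possible, noisy regression is possible while seeing only a vanishing fraction of the inputs and labels. Resets are essential: along a single trajectory, no optimistically universal rule exists in general.
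\end{abstract}

\section{Introduction}\label{sec:intro}

We ask when optimal behavior can be learned in a Markov decision process about which nothing is assumed. A learner plays a sequence of episodes. Episode $t$ starts from a state $X_t$ in a separable metric space $\Xcal$, and evolves according to the learner's actions and to transition kernels $P$. We call the pair $(\Xbb,P)$, where $\Xbb=(X_t)_{t\ge1}$, the \emph{dynamics}. A learning rule is \emph{universally consistent} under given dynamics if its average reward is asymptotically optimal for every measurable reward mechanism. Two questions arise. Which dynamics admit such a rule? And is there one rule that works for all of them?

\paragraph{Motivation and related work.}
Universal consistency goes back to Stone \cite{stone} for i.i.d.\ data. Hanneke \cite{hanneke21} proposed to replace probabilistic hypotheses by the only unavoidable one, that universal learning is possible. A rule that needs nothing more is called \emph{optimistically universal}. For online learning he identified a necessary condition, $\smv$, and asked whether it is sufficient and whether such a rule exists \cite{hanneke-open}. Blanchard \cite{blanchard22} answered both questions positively with a capped nearest neighbor rule. The theory now covers general losses \cite{bc,bch}, adversarial responses \cite{hanneke22,bj} and restricted concept classes \cite{hw}.

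The closest work is that of Blanchard, Hanneke and Jaillet on contextual bandits. With finitely many actions and stationary rewards, they show that $\smv$ remains the exact condition and that an optimistically universal rule exists \cite{bhj-bandits}. With adversarial rewards, such a rule generally does not exist \cite{bhj-adv}. The latter paper presents its analysis as a step towards reinforcement learning. In all these models the learner has no influence on its inputs. Guarantees for reinforcement learning, on the other hand, typically assume finitely many states \cite{ks}, smoothness \cite{or}, or a countable class containing the true environment \cite{lh,lloh}.

A new difficulty appears as soon as episodes have two steps. A bandit learner sees every context for free, so it can tell new contexts from repeated ones. Here, the only way to see a state is to pay for going there. Suppose that episode $t$ starts at state $n=\lceil\sqrt t\rceil$. One action earns $3/4$. The other leads to a random state among $m_n$ states specific to $n$, where one of two actions earns $1$. If $m_n=o(n)$, an average reward of $1$ is within reach. But this takes a fraction of order $m_n/n$ of exploratory episodes, which may vanish arbitrarily slowly. If the last rewards are fair coin flips instead, the learner must abandon that branch. A first visit to a state looks the same in both cases.

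\paragraph{Contributions.}
We answer both questions for episodic reinforcement learning, with a finite horizon or with discounting. Learnable dynamics are exactly those for which every fixed sequence of actions generates an $\smv$ process, and one explicit rule is universally consistent under all of them. The rule explores with a probability equal to its estimated \emph{excess} risk. Computing this estimate requires separating noise from what has not been learned yet, using far fewer samples than learning would take. We show that this can be done under every $\smv$ process, at a sampling rate that does not depend on the process. Finally, we show what remains true without resets.

Several ingredients come from earlier work. Countable dense families of predictors are used in \cite{hanneke21,hanneke22}. Lemma~\ref{lem:approx} is a variant of the observation of \cite{bhj-bandits} that $\smv$ processes are well behaved once duplicates are removed. Its proof refines a partition at the scale of the process, as in \cite{blanchard22}. Our lower bounds use random targets as in \cite{hanneke21} and diagonal constructions in the spirit of \cite{bhj-adv}. The weights of Lemma~\ref{lem:gt} are the smoothed Good--Toulmin weights designed for counting unseen species \cite{gt,osw}. For linear models, it is known that the best achievable loss can be estimated before it can be attained \cite{kv,kvb}, and this was used for model selection in bandits \cite{fkl}. Tying the exploration probability to observed errors is a known heuristic \cite{tokic}.

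\paragraph{Outline of the paper.}
Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:main} the main results. Section~\ref{sec:necessary} proves that our condition is necessary. The learning rule is constructed in Section~\ref{sec:rule} and generalized in Section~\ref{sec:general}. Section~\ref{sec:noreset} treats learning without resets, and Section~\ref{sec:conclusion} lists open questions.

\section{Formal setup and preliminaries}\label{sec:setup}

\paragraph{Dynamics and rewards.}
Let $\Xcal$ be a separable metric space with its Borel $\sigma$-algebra, $\Acal$ a finite set with $|\Acal|\ge2$, and $H\ge1$ a horizon. The dynamics consist of a stochastic process $\Xbb$ on $\Xcal$ and Markov kernels $P_h(\cdot\mid x,a)$ on $\Xcal$, for $h\le H$. A \emph{reward mechanism} is a family of Markov kernels $r_h(\cdot\mid x,a,x')$ on $[0,1]$. Episode $t$ starts at $S_{t,1}=X_t$. At step $h=1,\dots,H$, the learner chooses $A_{t,h}\in\Acal$ and observes
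\[
S_{t,h+1}\sim P_h(\cdot\mid S_{t,h},A_{t,h}),\qquad R_{t,h}\sim r_h(\cdot\mid S_{t,h},A_{t,h},S_{t,h+1}).
\]
These are the conditional laws given $\Xbb$ and all earlier events. A \emph{learning rule} chooses each action as a measurable function of its observations and of internal randomness independent of the environment.

\paragraph{Consistency and optimistically universal rules.}
Let $V^*_{H+1}=0$. Let $Q^*_h(x,a)$ be the mean of $R_{t,h}+V^*_{h+1}(S_{t,h+1})$ when $a$ is played at $x$, and let $V_h^*=\max_aQ_h^*(\cdot,a)$. The regret is $\Reg_T=\sum_{t\le T}\big(V_1^*(X_t)-\sum_hR_{t,h}\big)$. Telescoping gives
\begin{equation}\label{eq:gaps}
\Reg_T=\sum_{t\le T}\sum_{h\le H}\big(V^*_h(S_{t,h})-Q^*_h(S_{t,h},A_{t,h})\big)+\text{a martingale with bounded increments}.
\end{equation}
A rule is \emph{strongly consistent} if $\Reg_T/T\to0$ almost surely, and \emph{weakly consistent} if $\Ebb[\Reg_T]/T\to0$. It is \emph{universally consistent} under $(\Xbb,P)$ if it is consistent for every reward mechanism. We write $\surl$ (resp.\ $\wurl$) for the set of dynamics admitting a strongly (resp.\ weakly) universally consistent rule. That rule may depend on $P$ and on the law of $\Xbb$. A rule is strongly (resp.\ weakly) \emph{optimistically universal} if it is strongly (resp.\ weakly) universally consistent under all of $\surl$ (resp.\ $\wurl$).

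\paragraph{Conditions on processes.}
For a process $\Zbb$ and a countable measurable partition $\Pi$, let $N_\Pi(T)$ be the number of cells of $\Pi$ that meet $\{Z_1,\dots,Z_T\}$. The following conditions are due to Hanneke \cite{hanneke21,hanneke-open}.
\begin{itemize}
\item $\Zbb\in\smv$ if $N_\Pi(T)/T\to0$ almost surely, for every $\Pi$.
\item $\Zbb\in\wsmv$ if $\Ebb[N_\Pi(T)]/T\to0$, for every $\Pi$.
\item $\Zbb\in\Ccal_1$ if $\Ebb[\hat\mu_\Zbb(B_k)]\to0$ for all measurable $B_k\downarrow\emptyset$, where $\hat\mu_\Zbb(B)=\limsup_T\frac1T\sum_{t\le T}\1_B(Z_t)$.
\end{itemize}
Every stationary process is in $\Ccal_1$, and $\Ccal_1\subset\smv$ \cite{hanneke21}.

\paragraph{Trajectory trees.}
As in \cite{kmn}, we draw in advance the outcome of every sequence of actions. Set $S_t^\emptyset=X_t$. For a word $v\in\Acal^{h-1}$ with $h\le H$ and an action $a$, draw $(S_t^{va},R_t^{va})$ from the kernels of step $h$ at $(S_t^v,a)$, using independent randomness for each draw. Letting the learner walk down the $t$-th tree in episode $t$ does not change the law of the interaction. The law of $\Sbb^w=(S^w_t)_{t\ge1}$ depends only on the dynamics.

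\medskip
\noindent{\bf Condition RSMV} (reachable sublinear measurable visits). {\it The dynamics $(\Xbb,P)$ belong to $\rsmv$ (resp.\ $\wrsmv$) if $\Sbb^w\in\smv$ (resp.\ $\wsmv$) for every word $w$ of length less than $H$.}

\paragraph{Notations.}
We treat the strong and weak settings together. A random sequence $(a_T)$ is \emph{negligible} if $\max(a_T,0)/T\to0$, almost surely in the strong setting and in probability in the weak one. In the weak setting, the proofs are to be read with $\wsmv$ and $\wrsmv$ in place of $\smv$ and $\rsmv$. Thus $\smv$ means that every $N_\Pi(T)$ is negligible. By \eqref{eq:gaps}, consistency means that $\Reg_T$ is negligible. If $a_T-\epsilon T$ is negligible for all $\epsilon>0$, then so is $a_T$. If $\sum_{t\le T}e_t^2$ is negligible, then so is $\sum_{t\le T}|e_t|$.

For random quantities, $o(T)$ is always meant almost surely. By Azuma's inequality, a sum of $T$ martingale differences bounded by $T^{o(1)}$ exceeds $T^{3/4}$ in absolute value with probability at most $2\exp(-T^{1/2-o(1)})$. By Borel--Cantelli it is $o(T)$, even uniformly over $T$ such sums. McDiarmid's inequality gives the same conclusion for centered functions of $T$ independent variables with differences bounded by $T^{o(1)}$. We refer to both facts as \emph{concentration}.

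\section{Main results}\label{sec:main}

Our first two results answer the questions of the introduction.

\begin{theorem}\label{thm:opt}
For any separable metric space $\Xcal$, finite action set $\Acal$ and horizon $H$, there is a learning rule that is both strongly and weakly optimistically universal.
\end{theorem}

\begin{theorem}\label{thm:char}
In the same setting, $\surl=\rsmv$ and $\wurl=\wrsmv$.
\end{theorem}

Hence one can learn to act optimally exactly when one could learn to classify the states reached by each fixed plan. Knowing the transitions or the law of the initial states is never needed. If $\Xbb\in\Ccal_1$, for instance if $\Xbb$ is stationary, the condition holds for every $P$ (Proposition~\ref{prop:c1}), so our rule is consistent in every measurable environment. In general the condition depends on $P$. In the example of the introduction, it holds if $m_n=o(n)$ and fails if $m_n=n$.

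The core of the proof is a result on regression. Let $(Z_t,Y_t)_{t\ge1}$ take values in $\Zcal\times[0,1]$, where $\Zcal$ is a separable metric space. Before time $t$, a \emph{sampling rule} chooses a predictor $\hat f_t:\Zcal\to[0,1]$ and a bit $q_t$, possibly at random. If $q_t=1$, it observes $(Z_t,Y_t)$. Otherwise it observes nothing, not even $Z_t$.

\begin{theorem}\label{thm:sampling}
There is a sampling rule with the following property. Let $\Zbb\in\smv$ (resp.\ $\wsmv$), and suppose that $\Ebb[Y_t\mid\Zbb,Y_1,\dots,Y_{t-1}]=f(Z_t)$ for all $t$, where $f:\Zcal\to[0,1]$ is measurable. Then, almost surely (resp.\ in expectation),
\[
\frac1T\sum_{t\le T}q_t\to0\qquad\text{and}\qquad\frac1T\sum_{t\le T}\big(\hat f_t(Z_t)-f(Z_t)\big)^2\to0 .
\]
\end{theorem}

The assumption on $\Zbb$ is necessary even with noiseless labels and full observation \cite{hanneke21}.

Theorems~\ref{thm:opt} and~\ref{thm:char} extend to discounted episodes of unbounded length (Theorem~\ref{thm:general}). They do not extend to a single trajectory without resets. There, $\smv$ suffices to come within any fixed $\epsilon$ of optimality, but not to reach it (Theorems~\ref{thm:eps} and~\ref{thm:noreset}).

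\section{On learnable dynamics and exploration schedules}\label{sec:necessary}

We start with the necessary part of Theorem~\ref{thm:char}. A learner could try to avoid the states that violate the condition, so we use the early rewards to draw it there.

\begin{proposition}\label{prop:necessary}
$\surl\subset\rsmv$ and $\wurl\subset\wrsmv$.
\end{proposition}

\begin{proof}
Fix a universally consistent rule, a word $w=a_1\cdots a_{h-1}$ with $h\le H$, and a countable measurable partition $\Pi=(B_i)_i$. Let $N_\Pi(T)$ count the cells visited by $\Sbb^w$. Draw i.i.d.\ uniform actions $\theta=(\theta_i)_i$. At step $j<h$, give reward $1$ for playing $a_j$. At step $h$, give reward $1$ for playing $\theta_i$ in $B_i$. All other rewards are $0$. Then $V_1^*=h$, and $\Reg_T$ is at least the number of episodes in which one of these $h$ rewards is missed.

Let $n_T$ be the number of cells that the learner visits at step $h$ of the first $T$ episodes. Each cell counted by $N_\Pi(T)$ is either counted by $n_T$, or first reached by $\Sbb^w$ in an episode where the learner departs from $w$. Hence $N_\Pi(T)\le n_T+\Reg_T$. When the learner is in $B_i$ at step $h$ for the first time, $\theta_i$ is still uniform given the past, so the reward is missed with probability at least $1/2$. By concentration, $\Reg_T\ge n_T/2-o(T)$. Therefore $N_\Pi(T)\le3\Reg_T+o(T)$. By Fubini's theorem, this holds for some fixed value of $\theta$. For that reward mechanism $\Reg_T$ is negligible, and so is $N_\Pi(T)$.
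\end{proof}

\begin{proposition}\label{prop:c1}
If $\Xbb\in\Ccal_1$, then $\Sbb^w\in\Ccal_1$ for all $P$ and $w$. In particular, $(\Xbb,P)\in\rsmv$.
\end{proposition}

\begin{proof}
Let $\kappa(\cdot\mid x)$ be the law of the state reached from $x$ by playing $w$. Let $B_k\downarrow\emptyset$ and $\epsilon>0$. The sets $B'_k=\{x:\kappa(B_k\mid x)>\epsilon\}$ also decrease to $\emptyset$. By concentration given $\Xbb$, we have $\hat\mu_{\Sbb^w}(B_k)\le\epsilon+\hat\mu_\Xbb(B_k')$ almost surely. Take expectations, and let $k\to\infty$ and then $\epsilon\to0$.
\end{proof}

A natural approach to Theorem~\ref{thm:sampling} is to sample at a rate that depends on time or on visit counts. No rule of this kind works.

\begin{proposition}\label{prop:schedule}
Let $\Zcal=[0,1]$. If the bits $q_t$ of a sampling rule do not depend on the observed labels, then the conclusion of Theorem~\ref{thm:sampling} fails for some $\Zbb\in\smv$, even in expectation and with noiseless labels.
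\end{proposition}

\begin{proof}
Suppose that the rule takes $o(T)$ samples in expectation under every $\smv$ process. We build a deterministic sequence in stages, starting from $T_0=0$. Given $z_1,\dots,z_{T_{k-1}}$, continue with i.i.d.\ uniform points, each repeated in a run of length $k$. This process is in $\smv$. So some run ends at a time $T_k>2T_{k-1}$ by which the expected number of samples is at most $T_k/(4k)$. Fix a realization up to time $T_k$ for which this bound still holds and each run uses a new point.

The resulting sequence takes $o(T)$ distinct values by time $T$, so it is in $\smv$. Let $f$ take independent fair binary values on these points, and let it vanish elsewhere. In expectation, at least $T_k/2-T_k/4$ times of stage $k$ belong to runs that are never sampled. Each has mean squared error at least $1/4$. The expected total error at time $T_k$ is thus at least $T_k/16$. By the reverse Fatou lemma, for some fixed $f$ the expected error is not $o(T)$.
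\end{proof}

\section{An optimistically universal learning rule}\label{sec:rule}

We prove Theorem~\ref{thm:sampling} in three steps. We first build a forecaster that is accurate at the sampled times. We then estimate the noise level from a sparse sample, and use this estimate to choose the sampling rate. The last subsection applies the result to reinforcement learning.

\subsection{A forecaster for the sampled times}

Fix a countable base of open sets of $\Zcal$. Consider the simple functions with rational values in $[0,1]$ whose level sets lie in the algebra generated by this base. Let $(g_j)_{j\ge1}$ list each of them infinitely many times. The algebra generates the Borel sets. Hence, under any probability measure, every measurable $f:\Zcal\to[0,1]$ is a limit in measure of functions $g_j$. Define
\[
\alpha_T=\min_{j\le T}\sum_{z\in\{Z_1,\dots,Z_T\}}\big(g_j(z)-f(z)\big)^2,
\]
where each distinct point is counted once.

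\begin{lemma}\label{lem:approx}
If $\Zbb\in\smv$, then $\max_{t\le T}\alpha_t$ is negligible.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $\mu=\sum_t2^{-t}\Pbb(Z_t\in\cdot)$. Choose $j_1<j_2<\cdots$ such that $\mu(|g_{j_n}-f|>\epsilon)\le2^{-n}$, and set $B_n=\bigcup_{m\ge n}\{|g_{j_m}-f|>\epsilon\}$. The set $B_\infty=\bigcap_nB_n$ is $\mu$-null, so almost surely it is never visited.

Choose $\delta_m>0$ such that, with probability at least $1-2^{-m}$, any two distinct points among $Z_1,\dots,Z_{j_{m+1}}$ are more than $\delta_m$ apart. Almost surely, this separation holds for all large $m$. By separability, we can split each $B_m\setminus B_{m+1}$ into countably many measurable cells of diameter at most $\delta_m$. Together with $B_\infty$ and $\Zcal\setminus B_1$, these cells form a partition $\Pi$.

Let $j_n\le t<j_{n+1}$ with $n$ large. Each point of $B_n$ visited by time $t$ lies in some $B_m\setminus B_{m+1}$ with $m\ge n$, and $t\le j_{m+1}$. So these points lie in distinct cells, and there are at most $N_\Pi(t)$ of them. Outside $B_n$ we have $|g_{j_n}-f|\le\epsilon$. Thus $\alpha_t\le\epsilon^2t+N_\Pi(t)$ for all large $t$, which gives $\max_{t\le T}\alpha_t\le\epsilon^2T+N_\Pi(T)+o(T)$.
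\end{proof}

The \emph{forecaster} averages experts indexed by pairs $j,m\ge1$. Expert $(j,m)$ keeps a function $c:\Zcal\to[0,1]$, initially equal to $g_j$. When $q_t=1$, it predicts $c(Z_t)$ and then updates this single value:
\[
c(Z_t)\leftarrow c(Z_t)+\big(Y_t-c(Z_t)\big)/m .
\]
Let $\ell_{j,m}$ be its total squared loss at the sampled times before $t$. The predictor $\hat f_t$ is the average of the experts' current functions, with weights proportional to $e^{-\ell_{j,m}/2}/\big(j(j+1)m(m+1)\big)$. We write $\Delta_t=f(Z_t)-\hat f_t(Z_t)$.

In reinforcement learning, the labels will themselves involve estimated values. We therefore allow the observed labels $Y_t$ to differ from ideal labels $Y_t^*\in[0,1]$, and we write $\xi_t=Y^*_t-f(Z_t)$.

\begin{lemma}\label{lem:forecaster}
Suppose that $\Zbb\in\smv$ and that $\sum_{t\le T}q_t|Y_t-Y_t^*|$ is negligible. Suppose also that for some filtration $(\Fcal_t)$, the variables $q_t$ and $\Delta_t$ are $\Fcal_{t-1}$-measurable and $q_t\xi_t$ is a martingale difference. Then $\sum_{t\le T}q_t\Delta_t^2$ is negligible.
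\end{lemma}

\begin{proof}
Consider an update $c'=c+(y-c)/m$ at a point $z$. By convexity, and then by expanding $(c'-f(z))^2$,
\[
(y-c)^2-(y-f(z))^2\le2(c-y)(c-f(z))\le m\big[(c-f(z))^2-(c'-f(z))^2\big]+\frac1m .
\]
Over the successive updates at $z$, the brackets telescope to at most $(g_j(z)-f(z))^2$.

Next, $c\mapsto e^{-(y-c)^2/2}$ is concave on $[0,1]$. Jensen's inequality therefore bounds the forecaster's total loss at sampled times by that of expert $(j,m)$ plus $2\ln\big(j(j+1)m(m+1)\big)$; see \cite[Section 3.3]{cbl}. Choosing the best $j\le T$, we obtain for every $m$
\[
\sum_{t\le T}q_t\big[(Y_t-\hat f_t(Z_t))^2-(Y_t-f(Z_t))^2\big]\le m\alpha_T+\frac Tm+4\ln\big((T+1)(m+1)\big).
\]
By Lemma~\ref{lem:approx}, the left-hand side is negligible. Its $t$-th term equals $q_t[\Delta_t^2+2\xi_t\Delta_t+2(Y_t-Y_t^*)\Delta_t]$. The terms $q_t\xi_t\Delta_t$ sum to $o(T)$ by concentration, and the last terms have a negligible absolute sum by assumption.
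\end{proof}

\subsection{Estimating the noise level from a sparse sample}

We call $(Z_t,Y_t,Y_t^*)_{t\ge1}$ an \emph{admissible stream} with target $f$ if
\begin{enumerate}
\item[(i)] $\Zbb\in\smv$;
\item[(ii)] $\Ebb[Y_t^*\mid\Zbb,(Y_u,Y_u^*)_{u<t}]=f(Z_t)$ for all $t$;
\item[(iii)] $D_T=\sum_{t\le T}|Y_t-Y^*_t|$ is negligible.
\end{enumerate}
Our goal is to estimate $\sum_{t\le T}\xi_t^2$. With all the data at hand, we would use the sample variance at repeated points, and the loss of the best $g_j$ at points that occur once. A sparse sample does not reveal which points occur once. The following signed weights make up for this on average. They are the Poisson-smoothed weights of \cite{osw}, and we include the short proof.

\begin{lemma}\label{lem:gt}
Let $\beta\in(0,1]$, let $L$ be a Poisson variable with mean $1/\beta$, and set
\[
\phi(k)=(1-1/\beta)^k\,\Pbb(L\ge k),\qquad\psi(n)=\Ebb\big[\phi(\mathrm{Bin}(n,\beta))\big].
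\]
Then $\phi(0)=\psi(0)=1$, $(k+1)|\phi(k)|\le e^{2/\beta^2}$ for all $k\ge0$, and $|\psi(n)|\le e^{-1/(2\beta)}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We have $(k+1)|\phi(k)|\le(2/\beta)^k\Pbb(L\ge k)\le\Ebb[(2/\beta)^L]\le e^{2/\beta^2}$. For $n\ge1$,
\[
\psi(n)=(1-\beta)^n\,\Ebb\sum_{k\le L}(-1)^k\binom nk=(1-\beta)^n\,\Ebb\Big[(-1)^L\binom{n-1}L\Big]=(1-\beta)^ne^{-1/\beta}\,\mathrm{Lag}_{n-1}(1/\beta).
\]
Here $\mathrm{Lag}_n(x)=\sum_l\binom nl(-x)^l/l!$ is the Laguerre polynomial. It satisfies $|\mathrm{Lag}_n(x)|\le e^{x/2}$ for all $x\ge0$ \cite[(7.21.3)]{szego}.
\end{proof}

For a list $y\in[0,1]^k$ and $c\in[0,1]$, define
\[
F(y,c)=\sum_{i\le k}(y_i-c)^2,\qquad\nu(y)=\frac1{k-1}\sum_{i<i'\le k}(y_i-y_{i'})^2,
\]
with $\nu(y)=0$ if $k\le1$. Both quantities lie in $[0,k]$. Appending a label $y'$ to a nonempty list changes $\nu$ by $(F(y,y')-\nu(y))/k$, hence by at most $1$.

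Let $(U_t)$ be i.i.d.\ uniform on $[0,1]$ and independent of the stream, and let $\beta_t=(1+\ln t)^{-1/4}$. At time $T$, let $\tilde y_z$ be the list of labels $Y_t$ with $t\le T$, $Z_t=z$ and $U_t\le\beta_T$, and let $k_z$ be its length. With $\phi$ defined from $\beta=\beta_T$, set
\[
\hat\Lambda_{T,j}=\frac1{\beta}\sum_{z:\,k_z\ge1}\Big[\nu(\tilde y_z)+\phi(k_z-1)\big(F(\tilde y_z,g_j(z))-\nu(\tilde y_z)\big)\Big],\qquad\hat\Lambda_T=\min_{j\le T}\hat\Lambda_{T,j}.
\]

\begin{proposition}\label{prop:noise}
For every admissible stream, $\big|\hat\Lambda_T-\sum_{t\le T}\xi_t^2\big|\le\alpha_T+2D_T+o(T)$.
\end{proposition}

\begin{proof}
Let $y_z$ be the list of all labels $Y_t$ with $t\le T$ and $Z_t=z$, and let $n_z$ be its length. We compare $\hat\Lambda_{T,j}$ with the full-data statistic
\[
\Lambda_{T,j}=\sum_{z:\,n_z=1}F(y_z,g_j(z))+\sum_{z:\,n_z\ge2}\nu(y_z).
\]

\emph{Step 1: bias.} Condition on the stream. Fix a point $z$ with $n_z=n\ge1$, and abbreviate $F=F(y_z,g_j(z))$ and $\nu=\nu(y_z)$. Given $k_z=k$, the sampled positions form a uniform $k$-subset of the $n$ positions. So $F(\tilde y_z,g_j(z))$ has mean $kF/n$, and for $k\ge2$, $\nu(\tilde y_z)$ has mean $k\nu/n$. For $k=1$, the coefficient $1-\phi(0)$ of $\nu(\tilde y_z)$ vanishes. The expected contribution of $z$ to $\hat\Lambda_{T,j}$ is therefore
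\[
\sum_{k=1}^n\binom nk\beta^k(1-\beta)^{n-k}\frac k{n\beta}\big[\nu+\phi(k-1)(F-\nu)\big]=\nu+\psi(n-1)(F-\nu).
\]
This equals $F$ if $n=1$, and is within $ne^{-1/(2\beta)}$ of $\nu$ if $n\ge2$. Hence the conditional mean of $\hat\Lambda_{T,j}$ is within $Te^{-1/(2\beta_T)}=o(T)$ of $\Lambda_{T,j}$.

\emph{Step 2: sampling fluctuations.} Changing one $U_t$ adds or removes at most one label at one point. By Lemma~\ref{lem:gt}, this changes $\hat\Lambda_{T,j}$ by at most $(1+2e^{2/\beta_T^2})/\beta_T=T^{o(1)}$. By concentration and Step 1, $\max_{j\le T}|\hat\Lambda_{T,j}-\Lambda_{T,j}|=o(T)$.

\emph{Step 3: label fluctuations.} Let $\Lambda^*_{T,j}$ be the statistic $\Lambda_{T,j}$ computed from the ideal labels. The statistic is $2$-Lipschitz in each label, so $|\Lambda_{T,j}-\Lambda^*_{T,j}|\le2D_T$. Expanding the squares gives
\[
\Lambda^*_{T,j}=\sum_{t\le T}\xi_t^2+\sum_{z:\,n_z=1}\big(f(z)-g_j(z)\big)^2+\sum_{t\le T}b_t\xi_t,
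\]
where, writing $z=Z_t$,
\[
b_t=2\big(f(z)-g_j(z)\big)\ \text{ if }n_z=1,\qquad b_t=-\frac2{n_z-1}\sum_{u<t:\,Z_u=z}\xi_u\ \text{ if }n_z\ge2.
\]
For fixed $T$ and $j$, the coefficient $b_t$ is a function of $\Zbb$ and $(\xi_u)_{u<t}$, and $|b_t|\le2$. By (ii) and concentration, the last sum is $o(T)$ uniformly in $j\le T$. The minimum over $j\le T$ of the middle sum lies in $[0,\alpha_T]$. Combining the three steps proves the claim.
\end{proof}

\subsection{Sampling in proportion to the excess risk}

We can now define the sampling rule. Its predictors are those of the forecaster. It sets $q_t=\1[U_t\le p_t]$, where $p_1=1$ and
\[
p_{t+1}=\min\Big(1,\max\Big(\beta_{t+1},\frac{\hat E_t}t\Big)\Big),\qquad\hat E_t=\sum_{u\le t}\frac{q_u}{p_u}\big(Y_u-\hat f_u(Z_u)\big)^2-\hat\Lambda_t .
\]
Since $p_u\ge\beta_u\ge\beta_t$ for $u\le t$, all the data used by $\hat\Lambda_t$ have been observed. Theorem~\ref{thm:sampling} is the case $Y_t=Y_t^*$ of the next statement.

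\begin{proposition}\label{prop:sampling}
On every admissible stream independent of $(U_t)$, both $E_T=\sum_{t\le T}\Delta_t^2$ and $\sum_{t\le T}q_t$ are negligible.
\end{proposition}

\begin{proof}
Given the stream and $(U_u)_{u<t}$, the variables $p_t$ and $\hat f_t$ are fixed and $q_t$ has mean $p_t$. As $1/p_t\le1/\beta_T$ for $t\le T$, concentration gives
\[
\sum_{t\le T}\frac{q_t}{p_t}\big(Y_t-\hat f_t(Z_t)\big)^2=\sum_{t\le T}\big(Y_t-\hat f_t(Z_t)\big)^2+o(T),\qquad\sum_{t\le T}p_t\Delta_t^2=\sum_{t\le T}q_t\Delta_t^2+o(T).
\]
Let $\Fcal_{t-1}$ be generated by $\Zbb$, $(Y_u,Y_u^*)_{u<t}$ and $(U_u)_{u\le t}$. By (ii), $\xi_t$ is a martingale difference for this filtration. So Lemma~\ref{lem:forecaster} applies, and $J_T=\sum_{t\le T}p_t\Delta_t^2$ is negligible.

Moreover, $\sum_{t\le T}(Y_t-\hat f_t(Z_t))^2$ is within $2D_T$ of $\sum_{t\le T}(\xi_t+\Delta_t)^2=\sum_{t\le T}\xi_t^2+E_T+o(T)$. With Proposition~\ref{prop:noise}, this yields $|\hat E_T-E_T|\le\alpha_T+4D_T+o(T)$. By Lemma~\ref{lem:approx}, and since $D_T$ is nondecreasing,
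\[
M_T=\max_{t\le T}|\hat E_t-E_t|\quad\text{is negligible.}
\]
Because $E_{t-1}\le t-1$, the definition of $p_t$ gives $p_t\ge(E_{t-1}-M_T)_+/T$ for $t\le T$. Since $\Delta_t^2=E_t-E_{t-1}\in[0,1]$,
\[
J_T\ge\frac1T\sum_{t\le T}(E_{t-1}-M_T)_+(E_t-E_{t-1})\ge\frac1T\int_0^{E_T}(x-1-M_T)_+\,dx=\frac{(E_T-1-M_T)_+^2}{2T}.
\]
Hence $E_T\le1+M_T+\sqrt{2TJ_T}$ is negligible. Finally, $p_{t+1}\le\beta_{t+1}+(E_t+M_t)/t$ tends to $0$, almost surely or in probability according to the setting. As $p_t\le1$, the sum $\sum_{t\le T}q_t=\sum_{t\le T}p_t+o(T)$ is negligible.
\end{proof}

\subsection{From regression to reinforcement learning}\label{sec:rl}

Let $\Wcal$ be the set of words of length $1$ to $H$. Let $\Zcal=\Xcal\cup\{\bot\}$, where $\bot$ is a new isolated point. For each $w\in\Wcal$ we run a copy of the sampling rule, with its own variables $(U_t^w)$, predictors $\hat f_t^w$ and bits $q_t^w$. For $w=va$ of length $h$, the target of this copy is $f^w=Q_h^*(\cdot,a)/H$, with $f^w(\bot)=0$.

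\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{The learning rule in episode $t$.}
\begin{enumerate}
\item Draw $O_t$ uniformly from $\Wcal$, independently of everything else.
\item If $q_t^{O_t}=1$, \emph{explore}: play the word $O_t$ and finish the episode arbitrarily.
\item Otherwise, follow the \emph{greedy policy}: at state $x$, having played the word $v$ so far, play the first action $a$ that maximizes $\hat f_t^{va}(x)$.
\item Give to each copy $w=va$ with $q_t^w=1$ the pair
\[
(Z_t^w,Y_t^w)=\begin{cases}\Big(S_t^v,\ \min\big(1,\ R_t^w/H+\max_b\hat f_t^{wb}(S_t^w)\big)\Big)&\text{if }O_t=w,\\[2pt](\bot,0)&\text{otherwise,}\end{cases}
\]
where the maximum is $0$ if $w$ has length $H$.
\end{enumerate}
\end{minipage}}
\end{center}

A requested pair is always available, because $w$ is played when $O_t=w$ and $q_t^w=1$. Through the trees, the same formula defines $(Z_t^w,Y_t^w)$ at all times, requested or not.

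\begin{proof}[Proof of Theorems~\ref{thm:opt} and~\ref{thm:char}]
By Proposition~\ref{prop:necessary}, it suffices to show that this rule is consistent for all $(\Xbb,P)\in\rsmv$ and all rewards. For $w=va$, let $e_t^w=|\hat f_t^w(S_t^v)-f^w(S_t^v)|$. We prove by downward induction on the length $h$ of $w$ that
\begin{equation}\label{eq:induction}
\sum_{t\le T}e_t^w\quad\text{and}\quad\sum_{t\le T}q_t^w\quad\text{are negligible.}
\end{equation}
The stream of copy $w$ is a function of the trees, of $(O_t)$, and of the variables $U_t^{w'}$ for strict extensions $w'$ of $w$. It is therefore independent of $(U_t^w)$. Take as ideal labels
\[
Y_t^*=\1[O_t=w]\,\big(R_t^w+V^*_{h+1}(S_t^w)\big)/H\in[0,1].
\]
We check that the stream is admissible.
\begin{enumerate}
\item[(i)] The process $\Zbb^w$ visits at most one more cell of any partition than $\Sbb^v\in\smv$.
\item[(ii)] Condition on $\Xbb$, on all the internal randomness, on the trees of all other episodes, and on $S_t^v$. This determines $\Zbb^w$ and all earlier labels, while $(S_t^w,R_t^w)$ still follows the kernels of step $h$ at $(S_t^v,a)$. So $Y^*_t$ has conditional mean $f^w(Z_t^w)$.
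\item[(iii)] If $h=H$, then $Y_t^w=Y_t^*$. Otherwise $V^*_{h+1}/H=\max_bf^{wb}$, so $|Y_t^w-Y_t^*|\le\sum_be_t^{wb}$. These terms have a negligible sum by induction.
\end{enumerate}
By Proposition~\ref{prop:sampling}, $\sum_{t\le T}q_t^w$ and $\sum_{t\le T}\1[O_t=w](e_t^w)^2$ are negligible. The error $e_t^w$ is determined by the trees, the uniform variables and $(O_u)_{u<t}$, and $O_t$ is independent of these. By concentration, the last sum equals $\Pbb(O_1=w)\sum_{t\le T}(e_t^w)^2+o(T)$. This proves \eqref{eq:induction}.

Let $G_t$ be the reward that the greedy policy of episode $t$ collects in the $t$-th tree, whether or not it is played. At a node $v$, the gap $V_h^*-Q_h^*$ of the greedy action is at most $2H\max_ae_t^{va}$. The decomposition \eqref{eq:gaps}, applied to the greedy paths, gives
\begin{equation}\label{eq:greedy}
\sum_{t\le T}\big(V_1^*(X_t)-G_t\big)\le2H\sum_{w\in\Wcal}\sum_{t\le T}e_t^w+o(T).
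\end{equation}
Exploration adds at most $H\sum_w\sum_{t\le T}q_t^w$ to the regret. By \eqref{eq:induction}, $\Reg_T$ is negligible.
\end{proof}

\section{Generalization to discounted episodes and countable action sets}\label{sec:general}

In a \emph{discounted episode} there is no horizon, and the episode ends after each step with probability $1-\gamma>0$. Formally, we add an absorbing state $\dagger$ with zero rewards, to which every transition from $\Xcal$ gives mass exactly $1-\gamma$. Condition $\rsmv$ now ranges over all finite words, and consistency again means that $\Reg_T$ is negligible. We also allow $\Acal$ to be countable. The \emph{$n$-th truncation} keeps the first $n$ steps and at most the first $n$ actions. Its optimal value $V^{(n)}$ increases pointwise to $V_1^*$.

\begin{theorem}\label{thm:general}
If $\Acal$ is finite, Theorems~\ref{thm:opt} and~\ref{thm:char} hold for discounted episodes. If $\Acal$ is countably infinite, then for both kinds of episodes, $(\Xbb,P)\in\surl$ if and only if $\Xbb\in\Ccal_1$, and a strongly optimistically universal rule exists.
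\end{theorem}

\begin{proof}
We first build one rule for which $\sum_{t\le T}\big(V^{(n)}(X_t)-\sum_hR_{t,h}\big)$ is negligible for every $n$, under all dynamics in $\rsmv$. Run the copies of Section~\ref{sec:rl} for all truncations at once. Draw $O_t$ from a fixed distribution that charges each of the countably many pairs $(n,w)$. The proof of \eqref{eq:induction} and \eqref{eq:greedy} is unchanged. So $\sum_{t\le T}(V^{(n)}(X_t)-G_t^n)$ is negligible, where $G_t^n\in[0,n]$ is the greedy reward in truncation $n$. The number of exploratory episodes is negligible as well. Indeed, finitely many copies account for all but an arbitrarily small fraction of the draws $O_t$, and each copy makes a negligible number of requests.

In the other episodes, we follow the greedy policy of a truncation chosen by a bandit algorithm, and finish arbitrarily. Arm $n$ pays $(1-q_t^{O_t})G_t^n$. These payoffs do not depend on the arms chosen. With $k\ge2$ arms, $N$ rounds and payoffs in $[0,1]$, the algorithm EXP3-IX has regret $O(\sqrt{kN\ln k}\,\ln(1/\delta))$ with probability $1-\delta$, for $\delta\le1/2$ \cite{neu}. We restart it in phases $i\ge2$ of length $i^5$, with arms $1,\dots,i$ and payoffs divided by $i$. By Borel--Cantelli with $\delta=i^{-2}$, the unscaled regret of phase $i$ is almost surely $O(i^4\ln^2i)$. Hence the regret against any fixed arm is $o(T)$, which proves the claim.

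Suppose that $\Acal$ is finite. Then $V_1^*-V^{(n)}\le\gamma^n/(1-\gamma)$ for $n\ge|\Acal|$, so the rule is consistent under $\rsmv$. For necessity, use the rewards of Proposition~\ref{prop:necessary}. The episode lengths $\ell_t$ are i.i.d., and $V_1^*=\Ebb[\min(\ell_t,h)]$. So $\Reg_T$ is, up to $o(T)$, the number of rewards missed before termination. The rest of that proof applies, with at most one additional cell for $\dagger$.

Suppose that $\Acal$ is countably infinite and $\Xbb\in\Ccal_1$. Then $\rsmv$ holds by Proposition~\ref{prop:c1}. The sets $\{V_1^*-V^{(n)}>\epsilon\}$ decrease to $\emptyset$, so their frequencies $\hat\mu_\Xbb$ decrease to $0$ almost surely. As $V_1^*$ is bounded, the rule is strongly consistent. Conversely, place all rewards at the first step. By simulating the later steps, a universally consistent rule yields one for contextual bandits under $\Xbb$. With countably infinitely many actions, such a rule exists only if $\Xbb\in\Ccal_1$ \cite{bhj-bandits}.
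\end{proof}

\section{Learning without resets}\label{sec:noreset}

We now consider a single trajectory $(S_t,A_t,R_t)_{t\ge1}$, with time-homogeneous kernels $P$ and $r$ and a fixed discount factor $\gamma\in[0,1)$. Let $V^*$ and $Q^*$ be the optimal discounted values, and let $\Gamma_t=V^*(S_t)-Q^*(S_t,A_t)$. A rule is consistent if $\sum_{t\le T}\Gamma_t$ is negligible. As in \cite{lh}, each decision is judged from the current state, so an irreversible mistake is charged only once. Approximate consistency needs only the forecaster.

\begin{theorem}\label{thm:eps}
Let $\Acal$ be finite and $\epsilon>0$. There is a rule such that $\sum_{t\le T}\Gamma_t-\epsilon T$ is negligible in every environment where the states that it visits form an $\smv$ process.
\end{theorem}

\begin{proof}
Choose $n\ge1$ and $\eta\in(0,1)$ with $\eta+\gamma^n\le\epsilon(1-\gamma)$. Let $Q_0=0$, and let $Q_h(x,a)$ be the mean of $Y^*_t=(1-\gamma)R_t+\gamma\max_bQ_{h-1}(S_{t+1},b)$ when $(S_t,A_t)=(x,a)$. Then $0\le(1-\gamma)Q^*-Q_n\le\gamma^n$. For $1\le h\le n$ and $a\in\Acal$, run a forecaster $\hat f^{h,a}$ with target $Q_h(\cdot,a)$ on
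\[
Z_t=S_t,\qquad q_t=\1[A_t=a],\qquad Y_t=(1-\gamma)R_t+\gamma\max_b\hat f_{t+1}^{h-1,b}(S_{t+1}).
\]
Here $\hat f^{0,b}=0$, and the updates are made in increasing order of $h$. Play a uniform action with probability $\eta$, and otherwise maximize $\hat f_t^{n,a}(S_t)$ over $a$.

We show by induction on $h$ that $\sum_{t\le T}|\Delta_t^{h,a}|$ is negligible, where $\Delta_t^{h,a}=Q_h(S_t,a)-\hat f^{h,a}_t(S_t)$. We have $|Y_t-Y_t^*|\le\sum_b|\Delta^{h-1,b}_{t+1}|$. So Lemma~\ref{lem:forecaster} applies, with $\Fcal_{t-1}$ the history up to and including $A_t$, and $\sum_{t\le T}\1[A_t=a](\Delta_t^{h,a})^2$ is negligible. The error $\Delta_t^{h,a}$ is fixed before $A_t$ is drawn, and $A_t=a$ has conditional probability at least $\eta/|\Acal|$. Concentration completes the induction. Finally, $(1-\gamma)\Gamma_t$ is at most $\gamma^n+2\max_a|\Delta_t^{n,a}|$ at greedy times, and at most $1$ at the other $\eta T+o(T)$ times.
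\end{proof}

The slack $\epsilon$ cannot be removed. Consider the \emph{stay-or-move} dynamics on $[0,1]$, with a uniform initial state and three actions. One action keeps the current state. The two others, called \emph{moves}, draw a new uniform state. The successive distinct states $W_1,W_2,\dots$ are i.i.d., so the trajectory of every rule is in $\smv$.

\begin{theorem}\label{thm:noreset}
For every $\gamma\in[0,1)$, no rule is weakly universally consistent under the stay-or-move dynamics. Moreover, on $[0,1]$ with two additional states and with three actions, no rule is strongly or weakly optimistically universal.
\end{theorem}

\begin{proof}
Suppose that some rule is weakly universally consistent. Throughout, staying earns $c=1-(1-\gamma)/4$. Call a reward mechanism \emph{clean} if it is deterministic and, at every state, some move earns $1$. In that case $V^*=1/(1-\gamma)$, and every stay has gap $1-c$. We construct clean mechanisms $r_k$ and times $T_k$. We start from $T_0=1$ and the mechanism $r_0$ in which all moves earn $1$.

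Let $I_k\subset(2^{-k},2^{1-k})$ be an interval of length $2^{-k}/(10T_{k-1})$. Modify $r_{k-1}$ so that moves from $I_k$ earn a fair coin flip. From $I_k$, staying forever is then worth $\frac1{1-\gamma}-\frac14$, and moving is worth at most $\frac1{1-\gamma}-\frac12$. By consistency, the number of moves from $I_k$ is negligible. A fraction $|I_k|>0$ of the states $W_i$ lie in $I_k$, so the total number of moves is negligible too. We can thus choose $T_k>T_{k-1}$ such that the event
\[
\mathcal E_k=\{\text{the rule stays at least }T_k/2\text{ times up to time }T_k\}
\]
has probability at least $0.9$.

Cut $I_k$ into intervals so short that, with probability at least $0.9$, none contains two of $W_1,\dots,W_{T_k}$. On each of them independently, let a random move earn $1$ and the other move earn $0$. Each $W_i$ is left at most once. So until one of these intervals is left twice, the rewards are distributed exactly as coin flips. Hence some fixed assignment gives a clean mechanism $r_k$, equal to $r_{k-1}$ outside $I_k$, under which $\Pbb(\mathcal E_k)\ge0.8$.

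The mechanisms $r_k$ converge pointwise to a clean mechanism $r$, which differs from $r_k$ on a set of measure at most $1/(10T_k)$. Under $r$ we therefore have $\Pbb(\mathcal E_k)\ge0.7$ for all $k$. On $\mathcal E_k$, $\sum_{t\le T_k}\Gamma_t\ge(1-c)T_k/2$. This contradicts consistency.

For the second claim, add an initial state and an absorbing state. Under $P^a$, action $a$ leads from the initial state to the absorbing one, and the other actions start the stay-or-move dynamics. Each $P^a$ is strongly learnable: play $a$, then run a consistent multi-armed bandit algorithm. On the other hand, for any rule there is some $a$ such that its first action differs from $a$ with positive probability. If the rule were universally consistent under $P^a$, conditioning on this event would contradict the first claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We characterized the dynamics under which episodic reinforcement learning is universally possible, and gave a rule that learns under all of them. With finitely many actions, control requires only that the condition for online classification hold along every fixed plan.

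Several questions remain. Our rule aggregates infinitely many experts and runs a number of regressions exponential in the horizon. It would be interesting to find a rule as simple as the nearest neighbor rule of \cite{blanchard22}. Without resets, Theorem~\ref{thm:noreset} rules out the natural candidate condition, and we do not know which dynamics are learnable. Finally, one could ask for analogues of our results for continuous action spaces, under the continuity assumptions of \cite{bhj-bandits}.

\end{document}
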